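\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\Uball}{\mathbb B}
\newcommand{\Usfer}{\mathbb S}
\newcommand{\Solv}{\mathcal{SE}}
\newcommand{\ssinf}{|\nabla_K f|^{>}}
\newcommand{\nuka}{\nu_{+K}}
\newcommand{\Msub}{\partial_{\rm M}}
\newcommand{\BK}{\widehat{B}^*_K}
\newcommand{\ball}[2]{{\rm B}(#1,#2)}
\newcommand{\dist}[2]{{\rm dist}(#1,#2)}
\newcommand{\incr}[2]{{\rm inc}_C(#1;#2)}

\title[A short proof of enhanced existence]
{A short proof of enhanced existence for strong vector equilibrium problems}
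\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A theorem of Uderzo states that a strong vector equilibrium problem has
solutions, and satisfies a global error bound, when the slope of its merit
function stays away from zero off the solution set. This paper gives a
short proof from first principles, with the same hypotheses and the same
constant. The proof uses the inequality defining an approximate proximal
step twice: first it is summed, then it is passed to the limit. No
variational principle or error bound criterion is quoted, and the ordering
argument that usually underlies them is not needed. The conditions in terms
of metric increase, Bouligand derivatives and subdifferentials are then
recovered in a few lines each.
\end{abstract}

\maketitle

\section{Introduction}

Vector equilibrium problems extend the scalar model of Blum and Oettli
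\cite{BluOet94} to bifunctions with values in an ordered space. Let $\X$
and $\Y$ be real Banach spaces, $K\subseteq\X$ a nonempty closed set,
$C\subseteq\Y$ a closed convex cone, and $f:\X\times\X\longrightarrow\Y$.
The strong version of the problem reads
$$
  \hbox{find $\bar x\in K$ such that } f(\bar x,z)\in C,
  \quad\forall z\in K. \leqno{({\rm SVE})}
$$
Its solution set is written $\Solv$. In terms of the merit functions
$$
  \nu(x)=\sup_{z\in K}\dist{f(x,z)}{C},\qquad
  \nuka(x)=\nu(x)+\dist{x}{K},
$$
which map $\X$ into $[0,+\infty]$, one has
$\Solv=K\cap\nu^{-1}(0)=\nuka^{-1}(0)$.

Existence theory for such problems has mostly relied on KKM, fixed point
and separation theorems (see \cite{Gong06} and the references in
\cite{Uder22}). Uderzo \cite[Theorem 3.2]{Uder22} showed that a condition
on the slope of $\nu$ yields \emph{enhanced} existence, that is, a solution
together with an estimate of the distance from $\Solv$. His proof checks
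that $\nu$ is proper and lower semicontinuous, and then quotes the slope
criterion for error bounds \cite[Theorem 1.10]{Aze03} (see also
\cite{AzeCor04,Ioff00}). That criterion is deduced from Ekeland's principle
\cite{Ekel79}, which is where the solution is actually constructed.

The usual short proof of Ekeland's principle introduces a partial order and
builds a minimal element through a nested sequence of sets
\cite{Ekel79}. A concise recent version, along with a transfinite
alternative, is in \cite[Section 3.2]{Gigl25}. The Long Orbit or Empty
Value principle \cite{IvKaZl24} replaces the order by a set-valued mapping
with a semicontinuity property. Matters are easier when auxiliary minima
are attained. For Euclidean spaces, see Hiriart-Urruty's proof of
Ekeland's principle \cite{Hiri83} and the elementary proof of the slope
criterion in \cite[Section 5]{DrIoLe14}. For geodesically convex
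functionals admitting proximal points, see \cite{DomVil26}. No attainment
property is available for (SVE).

The purpose of this paper is to prove Uderzo's theorem with neither an
order nor attainment. For a fixed $\sigma>0$, one lets $x_{n+1}$ minimize
$$
  u\mapsto\nu(u)+\sigma\|u-x_n\|
$$
over the whole of $K$, up to summable errors. Comparison with $u=x_n$ shows
that the sequence converges. Comparison with a fixed $u$ shows that the
slope at the limit is at most $\sigma$. If $\sigma$ lies below the assumed
bound on the slope, the limit must be a solution.

The ingredients have precedents. Inexact proximal steps and their
telescoping estimate are standard in optimization. The closest earlier
scheme known to me is the local search proximal algorithm of Attouch and
Soubeyran \cite{AttSou09,AttSou11}, who treat distance as a cost of moving
and relate the resulting dynamics to Ekeland's principle. The statement of
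Proposition \ref{pro:prox} below is a weak form of that principle, and the
passage from it to a slope bound is the usual one \cite{Ioff00}. What is
offered here is the observation that the plain unrestricted iteration
replaces the whole ordering construction, with no loss in the theorem.

Section \ref{Sect:2} collects definitions and elementary properties of
$\nu$. Section \ref{Sect:3} begins with the main result, Theorem
\ref{thm:main}, whose proof needs only Lemma \ref{lem:nu} and Proposition
\ref{pro:prox}. Two subsections then treat the companion conditions of
\cite{Uder22}, based on metric $C$-increase and on subdifferentials.
Section \ref{Sect:4} concludes.

As for notation, $d_S=\dist{\cdot}{S}$ and $\ball{S}{r}=\{y:d_S(y)\le r\}$,
so that $\ball{x}{r}$ is a closed ball. The closed unit ball and the unit
sphere are $\Uball$ and $\Usfer$, or $\Uball^*$ and $\Usfer^*$ in the dual
space $\X^*$. The subdifferential and the normal cone of convex analysis
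are $\partial\varphi(x)$ and ${\rm N}(x;K)$. Lower and upper semicontinuous
are abbreviated to l.s.c.\ and u.s.c.

\section{Preliminary tools}\label{Sect:2}

Since $C$ is a convex cone, $d_C$ is sublinear. It vanishes on $C$ and is
dominated by the norm, so
\begin{equation}\label{in:dC}
  d_C(y+v+c)\le d_C(y)+\|v\|,\quad\forall y,v\in\Y,\ \forall c\in C.
\end{equation}
A mapping $g:\X\longrightarrow\Y$ is \emph{$C$-u.s.c.} at $x$ if, for each
$\epsilon>0$, one has $g(u)\in g(x)+\epsilon\Uball-C$ for all $u$ near $x$.
A set $S\subseteq\Y$ is \emph{$C$-bounded} if
$S\setminus C\subseteq m\Uball$ for some $m\ge0$. The following facts are
from \cite[Section 2]{Uder22}, and are proved here for completeness.

\begin{lemma}\label{lem:nu}
If $f(\cdot,z)$ is $C$-u.s.c.\ at $x$ for all $z\in K$, then $\nu$ is
l.s.c.\ at $x$. If $f(x_0,K)$ is $C$-bounded, then $\nu(x_0)<+\infty$.
\end{lemma}

\begin{proof}
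Fix $z\in K$ and $\epsilon>0$. For $u$ near $x$ one has
$f(x,z)\in f(u,z)+\epsilon\Uball+C$, so \eqref{in:dC} gives
$d_C(f(x,z))\le\nu(u)+\epsilon$. As $z$ and $\epsilon$ are arbitrary,
$\nu(x)\le\liminf_{u\to x}\nu(u)$. Finally,
$f(x_0,K)\setminus C\subseteq m\Uball$ gives $\nu(x_0)\le m$.
\end{proof}

At a point $x\in K$ with $\nu(x)<+\infty$, the \emph{slope} of $\nu$
restricted to $K$ is
$$
  |\nabla_K\nu|(x)=\limsup_{u\to x,\ u\in K\setminus\{x\}}
  \frac{\max\{\nu(x)-\nu(u),0\}}{\|x-u\|},
$$
with value $0$ if $x$ is isolated in $K$. The constant in the error bound is
$$
  \ssinf=\inf\{|\nabla_K\nu|(x):\ x\in K,\ 0<\nu(x)<+\infty\}.
$$
Here $\inf\varnothing=+\infty$. In the estimates below, a quotient with
infinite numerator is $+\infty$, while $t/(+\infty)=0$ for finite $t$.

The rest of this section is used only in Subsection \ref{Sub:incr}.

\begin{definition}[{\cite[Definition 2.9]{Uder22}}]\label{def:incr}
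The bifunction $f$ is \emph{metrically $C$-increasing} on $S\subseteq\X$,
\emph{uniformly in $z\in K$}, if some $\alpha>1$ has the following
property. For each $x\in S$ and all sufficiently small $r>0$, there is
$u\in\ball{x}{r}\cap S$ with
$$
  \ball{f(u,z)}{\alpha r}\subseteq\ball{f(x,z)+C}{r},\quad\forall z\in K.
$$
The supremum of all such $\alpha$ is denoted by $\incr{f}{S}$.
\end{definition}

Inclusions of this kind force $\nu$ to decrease, by the following variant
of the excess computation in \cite[Proposition 2.10]{Uder22}.

\begin{lemma}\label{lem:descent}
Let $x,u\in K$ and $a,b>0$. If
$\ball{f(u,z)}{a}\subseteq\ball{f(x,z)+C}{b}$ for all $z\in K$, then
$\nu(u)\le\max\{0,\nu(x)+b-a\}$.
\end{lemma}

\begin{proof}
Consider any $z\in K$ with $y=f(u,z)\notin C$. The inclusion and
\eqref{in:dC} give $d_C\le\nu(x)+b$ on $\ball{y}{a}$. For $c\in C$, put
$t=a/\|y-c\|$ and $w=y+t(y-c)\in\ball{y}{a}$. Since $(1+t)y=w+tc$,
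$$
  (1+t)\,d_C(y)\le d_C(w)\le\nu(x)+b.
$$
Letting $\|y-c\|\to d_C(y)>0$ yields $d_C(y)+a\le\nu(x)+b$.
\end{proof}

\section{Enhanced solution existence by approximate proximal steps}
\label{Sect:3}

The construction is stated in a metric space, since it will be applied both
on $K$ and on $\X$.

\begin{proposition}\label{pro:prox}
Let $\varphi:X\longrightarrow[0,+\infty]$ be l.s.c.\ on a complete metric
space $(X,d)$, let $\varphi(x)<+\infty$, and let $\sigma,\epsilon>0$. Then
some $\bar x\in X$ satisfies
\begin{gather}
  \sigma d(x,\bar x)\le\varphi(x)+\epsilon,\label{in:near}\\
  \varphi(\bar x)\le\varphi(u)+\sigma d(u,\bar x),\quad\forall u\in X.
  \label{in:flat}
\end{gather}
\end{proposition}

\begin{proof}
Put $x_1=x$. Given $x_n$, the function $\varphi+\sigma d(\cdot,x_n)$ has a
finite infimum, so one can choose $x_{n+1}$, with $\varphi(x_{n+1})$
finite, such that
\begin{equation}\label{in:step}
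  \varphi(x_{n+1})+\sigma d(x_{n+1},x_n)\le
  \varphi(u)+\sigma d(u,x_n)+2^{-n}\epsilon,\quad\forall u\in X.
\end{equation}
Take $u=x_n$ in \eqref{in:step} and sum over $n$. The values of $\varphi$
telescope and are nonnegative, so
$$
  \sigma\sum_{n\ge1}d(x_{n+1},x_n)\le\varphi(x)+\epsilon.
$$
Hence $(x_n)$ converges to a point $\bar x$ satisfying \eqref{in:near}.
Now fix $u$ in \eqref{in:step} and let $n\to\infty$. Lower semicontinuity
gives \eqref{in:flat}.
\end{proof}

\begin{theorem}[{Uderzo \cite[Theorem 3.2]{Uder22}}]\label{thm:main}
Assume that the data of {\rm (SVE)} satisfy the following conditions:
\begin{itemize}
\item[(i)] $f(\cdot,z)$ is $C$-u.s.c.\ on $K$ for all $z\in K$;
\item[(ii)] $f(x_0,K)$ is $C$-bounded for some $x_0\in K$;
\item[(iii)] $\ssinf>0$.
\end{itemize}
Then $\Solv$ is a nonempty closed set, and
\begin{equation}\label{in:erbo}
  \dist{x}{\Solv}\le\frac{\nu(x)}{\ssinf},\quad\forall x\in K.
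\end{equation}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:nu}, $\nu$ is finite at $x_0$ and l.s.c.\ on the closed
set $K$. In particular $\Solv=\{x\in K:\nu(x)\le0\}$ is closed.

Let $x\in K$ with $\nu(x)<+\infty$, let $0<\sigma<\ssinf$, and let
$\epsilon>0$. Take $\bar x$ from Proposition \ref{pro:prox}, with $X=K$ and
$\varphi=\nu$. By \eqref{in:flat}, $\nu(\bar x)$ is finite and
$|\nabla_K\nu|(\bar x)\le\sigma<\ssinf$. The definition of $\ssinf$ then
forces $\nu(\bar x)=0$. Thus $\bar x\in\Solv$, and \eqref{in:near} gives
$$
  \dist{x}{\Solv}\le\frac{\nu(x)+\epsilon}{\sigma}.
$$
Letting $\epsilon\downarrow0$ and $\sigma\uparrow\ssinf$ proves
\eqref{in:erbo}, which is trivial where $\nu(x)=+\infty$.
\end{proof}

\begin{remark}\label{rem:compare}
The ordering proof \cite{Ekel79,Gigl25} reaches \eqref{in:flat} through the
sets
$$
  S(x)=\{u:\ \varphi(u)+\sigma d(u,x)\le\varphi(x)\},
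$$
choosing $x_{n+1}$ to nearly minimize $\varphi$ on $S(x_n)$. In addition to
the convergence of $(x_n)$, that proof has to establish that:
\begin{itemize}
\item[(a)] the relation $u\in S(x)$ is transitive, so the sets $S(x_n)$
are nested;
\item[(b)] the limit $\bar x$ lies in every $S(x_n)$, so
$S(\bar x)\subseteq\bigcap_nS(x_n)$;
\item[(c)] the selection rule leaves no point of $S(\bar x)$ other than
$\bar x$.
\end{itemize}
In \eqref{in:step} the distance belongs to the objective instead of the
constraint, and every $u$ remains a competitor at every step. There are
then no sets to keep track of, and (a)--(c) are replaced by one passage to
the limit. The values $\varphi(x_n)$ need not even decrease. The price is
the $\epsilon$ in \eqref{in:near} and a nonstrict inequality in
\eqref{in:flat}, neither of which affects \eqref{in:erbo}.
\end{remark}

\subsection{Conditions based on metric $C$-increase}\label{Sub:incr}

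The next two results are Corollaries 3.4 and 3.8 of \cite{Uder22}. In both,
Lemma \ref{lem:descent} supplies hypothesis (iii) of Theorem
\ref{thm:main}.

\begin{corollary}[Metric increase]
Assume {\rm (i)} and {\rm (ii)} of Theorem \ref{thm:main}, and let $f$ be
metrically $C$-increasing on $K\setminus\Solv$, uniformly in $z\in K$. Then
$\Solv$ is a nonempty closed set, and
$$
  \dist{x}{\Solv}\le\frac{\nu(x)}{\incr{f}{K\setminus\Solv}-1},
  \quad\forall x\in K.
$$
\end{corollary}

\begin{proof}
Let $x\in K$ with $0<\nu(x)<+\infty$, and take $\alpha$, $r$ and $u$ as in
Definition \ref{def:incr}. Since $\nu(u)>0$, Lemma \ref{lem:descent} gives
$\nu(u)\le\nu(x)-(\alpha-1)r$. In particular $0<\|u-x\|\le r$. As $r$ can
be arbitrarily small, $|\nabla_K\nu|(x)\ge\alpha-1$. Hence
$\ssinf\ge\incr{f}{K\setminus\Solv}-1>0$, and Theorem \ref{thm:main}
applies.
\end{proof}

Call $f$ \emph{B-differentiable at $x$, uniformly in $z\in K$}, if there
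are continuous positively homogeneous mappings
${\rm D}_Bf(\cdot,z)(x;\cdot):\X\longrightarrow\Y$ such that
$$
  \sup_{z\in K}\|f(x+v,z)-f(x,z)-{\rm D}_Bf(\cdot,z)(x;v)\|=o(\|v\|)
  \quad\hbox{as } v\to0.
$$

\begin{corollary}[Bouligand derivatives]
Assume {\rm (i)} and {\rm (ii)} of Theorem \ref{thm:main}, let $K$ be
convex, and let $\sigma>0$. Suppose that, at each $x\in K\setminus\Solv$,
$f$ is B-differentiable uniformly in $z\in K$ and some
$v\in\Usfer\cap{\rm cone}\,(K-x)$ satisfies
$$
  {\rm D}_Bf(\cdot,z)(x;v)+\sigma\Uball\subseteq C,\quad\forall z\in K.
$$
Then $\Solv$ is a nonempty closed set, and
$\dist{x}{\Solv}\le\nu(x)/\sigma$ for all $x\in K$.
\end{corollary}

\begin{proof}
Let $x\in K$ with $0<\nu(x)<+\infty$, and let $0<\epsilon<\sigma$. For
small $r>0$, one has $x+rv\in K$ by convexity, and
$$
  f(x+rv,z)+\sigma r\Uball\subseteq f(x,z)+C+\epsilon r\Uball,
  \quad\forall z\in K.
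$$
If also $r<\nu(x)/\sigma$, Lemma \ref{lem:descent} gives
$\nu(x+rv)\le\nu(x)-(\sigma-\epsilon)r$. Hence $\ssinf\ge\sigma$, and
Theorem \ref{thm:main} applies.
\end{proof}

\subsection{Subdifferential conditions}

In this subsection $\X$ is reflexive and $K$ is convex. The set $\Pi(x;K)$
of points of $K$ nearest to $x$ is then nonempty for each $x\in\X$.
Following \cite{Uder22}, put
$$
  \BK(x)=\begin{cases}
  {\rm N}(x;K)\cap\Uball^* & \hbox{if } x\in K,\\[2pt]
  \bigcap_{w\in\Pi(x;K)}{\rm N}(w;K)\cap\Usfer^* & \hbox{if } x\notin K.
  \end{cases}
$$
The familiar inclusion
\begin{equation}\label{in:BK}
  \partial d_K(x)\subseteq\BK(x)
\end{equation}
is checked as follows. Any $x^*\in\partial d_K(x)$ satisfies $\|x^*\|\le1$
and $\langle x^*,x-u\rangle\ge d_K(x)$ for all $u\in K$. For
$w\in\Pi(x;K)$ this forces $\langle x^*,x-w\rangle=\|x-w\|=d_K(x)$.
Therefore $\langle x^*,u-w\rangle\le0$ for $u\in K$, and $\|x^*\|=1$ if
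$x\notin K$.

Let $\varphi:\X\longrightarrow\R\cup\{+\infty\}$ be l.s.c. If $\varphi(x)$
is finite, the Mordukhovich subdifferential $\Msub\varphi(x)$ consists of
the weak$^*$ limits of sequences of Fr\'echet subgradients of $\varphi$ at
points $x_n\to x$ with $\varphi(x_n)\to\varphi(x)$. Otherwise it is empty.
Unlike the preceding results, the next theorem relies on quoted facts,
namely three standard calculus rules.
\begin{itemize}
\item[$(r_1)$] If $\varphi$ is convex, then $\Msub\varphi=\partial\varphi$
\cite[Theorem 1.93]{Mord06}.
\item[$(r_2)$] If $g:\X\longrightarrow\R$ is convex and Lipschitz, and
$\varphi+g$ has a finite minimum at $\bar x$, then
$0\in\Msub\varphi(\bar x)+\partial g(\bar x)$. This is Fermat's rule
combined with the sum rule \cite[Theorem 2.33(c)]{Mord06}, which applies
because reflexive spaces are Asplund.
\item[$(r_3)$] If $g,h:\X\longrightarrow\R$ are convex and continuous, then
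$\partial(g+h)=\partial g+\partial h$ (the Moreau--Rockafellar theorem).
\end{itemize}
Inequality \eqref{in:flat} can be inserted directly into these rules. The
comparison between slopes and subgradients through trustworthiness, used in
\cite{Uder22}, is thereby avoided.

\begin{theorem}[{cf.\ \cite[Theorems 3.11 and 3.14]{Uder22}}]\label{thm:sub}
Let $f(\cdot,z)$ be $C$-u.s.c.\ on $\X$ for all $z\in K$, and let
$f(x_0,K)$ be $C$-bounded for some $x_0\in K$. Suppose that, for some
$\gamma>0$,
\begin{equation}\label{cap:sub}
  \bigl[\Msub\nu(x)+\BK(x)\bigr]\cap\gamma\Uball^*=\varnothing,
  \quad\forall x\in\X\setminus\Solv.
\end{equation}
Then $\Solv$ is a nonempty closed set, and
$$
  \dist{x}{\Solv}\le\frac{\nuka(x)}{\gamma},\quad\forall x\in\X.
$$
Suppose in addition that each $f(\cdot,z)$, $z\in K$, is $C$-concave on
$\X$, that is,
$$
  f(tx+(1-t)u,z)\in tf(x,z)+(1-t)f(u,z)+C
$$
for all $x,u\in\X$ and $t\in[0,1]$. Then $\Solv$ is convex, and $\Msub\nu$
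in \eqref{cap:sub} coincides with $\partial\nu$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:nu}, $\nu$ and $\nuka$ are l.s.c.\ on $\X$ and finite at
$x_0$. In particular $\Solv$ is closed. Given $\epsilon>0$ and $x$ with
$\nuka(x)<+\infty$, take $\bar x$ from Proposition \ref{pro:prox}, with
$X=\X$, $\varphi=\nuka$ and $\sigma=\gamma$. By \eqref{in:flat}, the
function $\nu+d_K+\gamma\|\cdot-\bar x\|$ has a finite minimum at $\bar x$.
So $(r_2)$, $(r_3)$ and \eqref{in:BK} give
$$
  0\in\Msub\nu(\bar x)+\BK(\bar x)+\gamma\Uball^*.
$$
By \eqref{cap:sub}, $\bar x\in\Solv$. The estimate follows from
\eqref{in:near} as $\epsilon\downarrow0$.

In the $C$-concave case, \eqref{in:dC} and the sublinearity of $d_C$ show
that each $d_C(f(\cdot,z))$ is convex. Hence $\nu$ and $\Solv$ are convex,
and $(r_1)$ applies.
\end{proof}

The first part of Theorem \ref{thm:sub} is \cite[Theorem 3.14]{Uder22}. The
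$C$-concave case is stated in \cite[Theorem 3.11]{Uder22} with
$C$-concavity on $K$ only, although its proof uses the convexity of $\nu$
on $\X$. Concavity on $K$ alone does not suffice.

\begin{example}
Take $\X=\Y=\R$, $C=[0,+\infty)$, $K=\{0\}$ and $f(x,z)=-e^{-x^2}$. The
function $f(\cdot,0)$ is continuous, bounded and trivially $C$-concave on
$K$. Every affine minorant of $\nu(x)=e^{-x^2}$ is a nonpositive constant,
so $\partial\nu(x)=\varnothing$ for all $x$. Thus \eqref{cap:sub}, with
$\partial\nu$ in place of $\Msub\nu$, holds for every $\gamma>0$. Yet
$\Solv=\varnothing$, because $f(0,0)=-1$.
\end{example}

\section{Conclusions}\label{Sect:4}

Under Uderzo's slope condition, both the solvability of (SVE) and its error
bound follow from the single inequality \eqref{in:step}, using only
completeness and lower semicontinuity. The proof also identifies solutions:
for $0<\sigma<\ssinf$, every sequence obeying \eqref{in:step} with $X=K$
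and $\varphi=\nu$ converges to one. Each step is a global approximate
minimization, so no numerical efficiency is claimed.

\end{document}
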